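# Model Checking Probabilistic Operator Precedence Automata against Complementary Nondeterministic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model checking of probabilistic Operator Precedence Automata (pOPA) against a specification given by two nondeterministic operator precedence Büchi automata, one for the property and one for its complement. Neither automaton needs to be separated or unambiguous.

We solve the qualitative problem in polynomial time once the states of the pOPA's support chain are known, and hence in PSPACE. We solve the quantitative problem in quasi-polynomial time with an oracle for the existential theory of the reals.

It follows that every logic closed under negation, with an exponential-time translation into such automata, has qualitative model checking in EXPTIME and quantitative model checking in EXPSPACE. This covers the whole of Precedence Oriented Temporal Logic (POTL), and its extension with arbitrarily nested least and greatest fixpoints. For both, the qualitative problem is EXPTIME-complete. Pontiggia, Bartocci and Chiari had obtained these bounds for LTL and for a future fragment of POTL.

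## 1 Introduction

To check a recursive program against a temporal formula, one translates the negated formula into a nondeterministic automaton of exponential size and tests a product for emptiness. For probabilistic programs this is not enough, because one execution may have many accepting runs. Determinization removes the difficulty at the cost of a second exponential.

Pontiggia, Bartocci and Chiari [18] avoid this cost for pOPA by using complete *separated* automata. Their main theorem gives PSPACE for such automata. For LTL and for the fragment POTLf$\chi$ of POTL, it gives EXPTIME-completeness of the qualitative problem and EXPSPACE for the quantitative one. They leave full POTL open.

*Motivating Example.* Suppose that procedure Bob may be called only while Alice is on the stack. In POTL one writes
$$\square\big(\mathbf{call}\wedge\mathrm{Bob}\Rightarrow \top\,\mathcal S^d_\chi\,(\mathbf{call}\wedge\mathrm{Alice})\big).$$
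The since operator looks into the past, and the known translation loses separation on past and hierarchical operators [18]. However, the translation applies just as well to the negated formula. We show that having both automata is all that is needed.

*Our approach.* Two automata are *complementary on* a pOPA if each of its traces is accepted by exactly one of them. For such a pair we compute a *deciding cycle* in each bottom component of the support chain. Once an execution has traversed this cycle, its verdict is almost surely settled. The search descends along idempotent transition relations, and takes polynomially many rounds. This solves the qualitative problem.

Deciding cycles also reduce the quantitative problem to a language of finite terms. Both this language and its complement have small nondeterministic automata, so a theorem from communication complexity bounds the rank of its Hankel matrices. We compute a linear representation of the corresponding dimension. Its coefficients may be negative, so its expected values need not form a least fixed point. We identify them through second moments, which do form a least fixed point in the positive semidefinite order.

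*Complexity.* Let $N$ be the size of the complementary pair, and write ETR for the existential theory of the reals. The qualitative algorithm takes polynomial time after ETR queries that concern only the pOPA. The quantitative algorithm uses an ETR oracle, and takes time polynomial in the pOPA and $N^{O(\log N)}$ in the pair. If $N$ is singly exponential in the length of a formula, then so is $N^{O(\log N)}$.

*Related Work.* Model checking of probabilistic pushdown systems against regular properties is studied in [11, 12]. Winkler, Gehnen and Katoen [21] treat visibly pushdown specifications by determinization. The closest work is [18]. Table 1 compares the bounds.

The second automaton cannot be dropped from our qualitative result. With a single nondeterministic Büchi automaton, the problem is PSPACE-hard for finite Markov chains [10] and EXPTIME-hard for recursive ones [12]. For finite chains, efficient algorithms are known for unambiguous automata [3] and for weighted automata with values in $\{0,1\}$ [14], and a singly exponential one for alternating Büchi automata [6]. We know of no earlier version of our bounds for complementary pairs, even for finite chains.

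Several of our tools are borrowed. Transition relations that record final states go back to Büchi. A polynomial bound on chains of idempotent Boolean matrices is due to Jecker [13]. The rank bound is that of Aho, Ullman and Yannakakis [1]. Our construction of the linear representation adapts the learning of multiplicity automata [4, 15] and Seidl's span computation [19].

**Table 1.** Complexity of probabilistic pushdown model checking.

| Specification | Model | Qualitative | Quantitative | Reference |
|---|---|---|---|---|
| CaRet | visibly pushdown | 2-EXPTIME | 2-EXPSPACE | [21] |
| Complete separated automaton | pOPA | PSPACE | PSPACE | [18] |
| LTL, POTLf$\chi$ | pOPA | EXPTIME-complete | EXPSPACE | [18] |
| Complementary nondeterministic pair | pOPA | PSPACE; P given the support chain's states | quasi-polynomial space | Theorem 5.11 |
| Full POTL, also with fixpoints | pOPA | EXPTIME-complete | EXPSPACE | Theorem 5.11 |

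*Contribution.* We give (a) a qualitative algorithm and (b) a quantitative algorithm for arbitrary complementary pairs. We derive (c) singly exponential bounds for every logic that is closed under negation and has an exponential-time automata translation, including POTL with unrestricted fixpoints.

*Organization.* Sections 2, 3 and 4 present the automata, the probabilistic model and the logics. Section 5 contains the algorithms and the main theorem, and Section 6 concludes. Two auxiliary proofs are in the appendix.

## 2 Background

### 2.1 Operator Precedence Languages

Let $\Sigma$ be a finite alphabet. An *operator precedence matrix* assigns one of $\lessdot,\doteq,\gtrdot$ to each pair in $(\Sigma\cup\{\#\})\times\Sigma$, with $\#\lessdot b$ for all $b$.

A word $w\in\Sigma^\omega$ is processed with a stack whose bottom symbol $\bot$ has label $\#$. If the top symbol has label $a$ and the next letter is $b$, the next move is:

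- a *push*, which reads $b$ and adds a symbol labeled $b$, if $a\lessdot b$;
- a *shift*, which reads $b$ and relabels the top symbol with $b$, if $a\doteq b$;
- a *pop*, which reads nothing and removes the top symbol, if $a\gtrdot b$.

The resulting sequence of letters $(\mathit{push},b)$, $(\mathit{shift},b)$ and $\mathit{pop}$ is the *move word* of $w$. A push is *matched* if the symbol it creates is eventually popped.

### 2.2 Monitors

**Definition 2.1.** A *monitor* is a nondeterministic Büchi visibly pushdown automaton [2] over moves. It has finitely many states, some initial and some final, a finite stack alphabet, and transitions from $p$ to $p'$ of three kinds:

- $(p,a,p',\gamma)$ reads $(\mathit{push},a)$ and pushes $\gamma$;
- $(p,a,p')$ reads $(\mathit{shift},a)$ and ignores the stack;
- $(p,\gamma,p')$ reads $\mathit{pop}$ and pops $\gamma$.

It accepts $w$ if some run on the move word of $w$, from an initial state and the empty stack, visits final states infinitely often. It is *unambiguous* if no word has two such runs.

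An operator precedence Büchi automaton ($\omega$OPBA), as used in [18], is a monitor whose push transitions store their source state. Everything we prove for monitors therefore holds for $\omega$OPBA.

## 3 Probabilistic Operator Precedence Automata

**Definition 3.1 ([18]).** A pOPA $\mathcal A$ has a finite state set $Q$, an initial state $u_0$, a labeling $\Lambda:Q\to\Sigma$, and distributions $\delta_{push}(u)$, $\delta_{shift}(u)$, $\delta_{pop}(u,\bar u)$ on $Q$. Its stack symbols are $\bot$ and the pairs $[a,\bar u]\in\Sigma\times Q$, where $a$ is the label. In state $u$, the precedence between the top label and $\Lambda(u)$ selects the move:

- a push adds $[\Lambda(u),u]$ and draws the next state from $\delta_{push}(u)$;
- a shift turns $[a,\bar u]$ into $[\Lambda(u),\bar u]$ and draws from $\delta_{shift}(u)$;
- a pop removes $[a,\bar u]$ and draws from $\delta_{pop}(u,\bar u)$.

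Whenever $\delta_{pop}(u,\bar u)(u')>0$, it is required that $a\gtrdot\Lambda(u)$ implies $a\gtrdot\Lambda(u')$ for all $a$.

Probabilities are rationals written in binary. A *run* is an infinite sequence of moves of positive probability starting in $(u_0,\bot)$. Its *trace* lists the labels of the states that push or shift. By the requirement on pops, the moves of a run spell the move word of its trace [18]. We write $\Pr(\mathcal B)$ for the probability that the monitor $\mathcal B$ accepts the trace. The *weight* $\mathrm{wt}$ of a finite sequence of moves is the product of their probabilities.

*Termination Probabilities.* An *excursion* of type $X=(u,\alpha,u')$ is a finite sequence of moves that starts in state $u$ with $\alpha$ on top, and ends in $u'$ with the move that pops this symbol. It has exactly one of three forms: a pop, a shift followed by an excursion, or a push followed by two excursions.

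The *termination probability* $[\![X]\!]$ is the total weight of the excursions of type $X$. The three forms give a quadratic system $y=g(y)$ with nonnegative coefficients, whose least nonnegative solution is the vector of termination probabilities [11, 18].

**Lemma 3.2.** One can compute in polynomial time an existential formula over the reals that defines the vector of termination probabilities.

This is a variant of the unique fixed point theorem of [12]. We prove it in Appendix A.2.

### 3.1 The Support Chain

A *semi-configuration* $c=(u,\alpha)$ consists of a state and a top symbol. The probability that this symbol is never popped is
$$[\![c\uparrow]\!]=1-\sum_{u'}[\![u,\alpha,u']\!].$$
Put $c_0=(u_0,\bot)$, so that $[\![c_0\uparrow]\!]=1$.

A *block* is a single shift, a single push, or a push followed by an excursion. Each block leads from one semi-configuration to another. Cut a run at every time after which the stack height never falls below its current value. The pieces are blocks, and the single pushes among them are the unmatched ones. Conversely, every infinite sequence of consecutive blocks from $c_0$ is the decomposition of a run.

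Let $\pi$ be a finite sequence of blocks from $c_0$ to $c$. The decomposition of a run begins with $\pi$ exactly when the run makes these moves and never pops the symbol then on top. This event has probability
$$\mathrm{wt}(\pi)\,[\![c\uparrow]\!].\tag{1}$$

Let $C$ be the set of semi-configurations $c$ that are reachable from $c_0$ by blocks and have $[\![c\uparrow]\!]>0$. By (1), the blocks of a random run are the edges taken by a Markov chain on $C$. In this chain a block $b$ from $c$ to $c'$ has probability $\mathrm{wt}(b)[\![c'\uparrow]\!]/[\![c\uparrow]\!]>0$. This is the *support chain* of [18], going back to [11], except that we keep its countably many parallel edges distinct.

From now on, *block*, *path* and *cycle* refer to this chain. By Lemma 3.2, polynomially many ETR queries determine $C$. Recall that ETR is in PSPACE [7].

## 4 Precedence Oriented Temporal Logic

POTL [8] is interpreted on the positions of $\#w$, and $w$ satisfies a formula if position 1 does. The *chain relation* $\chi(i,j)$ holds if, while $j$ is the next unread position, a pop exposes the symbol last written by $i$. Position 0 counts as the writer of $\bot$.

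A pair of positions has direction $d$ if their labels are related by $\lessdot$ or $\doteq$. It has direction $u$ if they are related by $\gtrdot$ or $\doteq$. Each unary modality, evaluated at $i$, asserts its argument at some position $j$:

- for $\bigcirc^t$, we have $j=i+1$ and $(i,j)$ has direction $t$;
- for $\chi_F^t$, we have $\chi(i,j)$ and $(i,j)$ has direction $t$;
- for $\bigcirc_H^u$, the positions $i<j$ are consecutive in $\{k:\chi(h,k),\ h\lessdot k\}$ for some $h$;
- for $\bigcirc_H^d$, the positions $i<j$ are consecutive in $\{k:\chi(k,h),\ k\gtrdot h\}$ for some $h$.

Each has a past version, given by the converse relation. Full POTL also has summary and hierarchical until and since operators, for which we refer to [8]. The fragment POTLf$\chi$ keeps only $\bigcirc^t$, $\chi_F^t$ and the summary until $\mathcal U^t_\chi$.

We write $\mu$POTL for the modal $\mu$-calculus over all the unary modalities, future and past, with no restriction on nesting or alternation. Bozzelli [5] studied the analogous logic on nested words. The until and since operators are definable in $\mu$POTL through their expansion laws [8]. For instance,
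$$\varphi\,\mathcal U^t_\chi\,\psi\equiv\mu V.\ \psi\vee\big(\varphi\wedge(\bigcirc^tV\vee\chi_F^tV)\big).\tag{2}$$

**Proposition 4.1.** From a POTL or $\mu$POTL formula one can compute an equivalent monitor in exponential time.

For POTL this is the $\omega$OPBA construction of [9]. For $\mu$POTL we derive it from a theorem of Vardi in Appendix A.1.

## 5 Model Checking pOPA against Complementary Automata

**Definition 5.1 (Problem statement).** The input is a pOPA $\mathcal A$ and two monitors $\mathcal B_0,\mathcal B_1$ of total size $N$. They are promised to be *complementary on $\mathcal A$*: exactly one of them accepts each trace of $\mathcal A$. The *qualitative* problem asks whether $\Pr(\mathcal B_1)=1$. The *quantitative* problem asks whether $\Pr(\mathcal B_1)\ge\varrho$ for a given rational $\varrho$.

A complete separated $\omega$OPBA accepts each word from exactly one state. Exchanging its initial and non-initial states thus gives a complementary pair.

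### 5.1 Terms and Summaries

Let $\mathcal B$ be the disjoint union of the two monitors, with state set $S=S_0\uplus S_1$ and initial states $I_0\uplus I_1$. No block pops a symbol that it did not push. The runs of $\mathcal B$ over a path are therefore the concatenations of its runs over the blocks, and they do not depend on the initial stack. A state *accepts* an infinite path if some run from it over that path visits final states infinitely often.

We regard excursions and finite paths as *terms*. The *sorts* are the excursion types and the elements of $C$. The terms of sort $X$ are the excursions of type $X$, and those of sort $c$ are the finite paths from $c_0$ to $c$. Each term is built in a unique way by the following *operations*:

- the three forms of excursion, of arities 0, 1 and 2;
- the empty path, of arity 0;
- appending a one-move block to a path, of arity 1;
- appending a push and an excursion to a path, of arity 2.

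Each operation $o$ has fixed argument and result sorts. Except for the empty path, it contributes one move of $\mathcal A$, whose probability we denote by $\mathrm{wt}(o)$. There are polynomially many sorts and operations.

A *summary* of an excursion is a triple $(p,\gamma,p')$ such that $\mathcal B$ can read it from $p$, with $\gamma$ on top, and end in $p'$. A summary of a path from $c_0$ is a state reachable over it from $I_0\cup I_1$. Write $Z(t)$ for the set of summaries of a term $t$. Each sort has at most $m=N^3$ possible summaries.

The transitions of $\mathcal B$ give polynomially many *rules* $z\leftarrow o(z_1,\dots,z_k)$ such that
$$z\in Z(o(t_1,\dots,t_k))\iff\text{some rule }z\leftarrow o(z_1,\dots,z_k)\text{ has }z_j\in Z(t_j)\text{ for all }j.\tag{3}$$
For example, let $o$ be a push of $a$ followed by two excursions. Its rules are
$$(p,\gamma,p')\leftarrow o\big((p_1,\gamma_1,p_2),(p_2,\gamma,p')\big),$$
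where $(p,a,p_1,\gamma_1)$ is a push transition. Our algorithms store a term $t$ only through $Z(t)$, so its length does not matter.

### 5.2 Qualitative Model Checking

#### 5.2.1 Algorithm

*Building graph $G$.* Add to the states of $\mathcal B$ a flag that is raised on entering a final state and never lowered. For a finite path $\pi$, let $R_\pi$ be the transition relation of this flagged monitor over $\pi$. It is a relation on $S\times\{0,1\}$, and $R_{\pi\pi'}=R_\pi R_{\pi'}$.

Replacing the pieces of a run one by one gives the usual substitution property:

> **(S)** If two infinite paths factor into nonempty pieces $\pi_1\pi_2\cdots$ and $\pi'_1\pi'_2\cdots$, with $R_{\pi_j}=R_{\pi'_j}$ for all $j$, then the same states accept them.

The graph $G$ has node set $C\times S$. It has an edge from $(c,p)$ to $(c',p')$ with flag $j$ if some block $b$ from $c$ to $c'$ satisfies $(p,0)\,R_b\,(p',j)$. We label the edge with one such *witness block* and store its whole relation $R_b$. Edges with flag 1 are *final*.

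This takes polynomial time. Saturate the rules (3) of the flagged monitor. When a summary is first derived at a sort, store the full summary set of the excursion that derives it. This provides a witness for every derivable summary, and hence for every edge.

Every block lies on an infinite path from $c_0$, which $\mathcal B$ accepts, so its relation is nonempty. The witness blocks therefore connect the same pairs of elements of $C$ as all blocks do.

*Analyzing graph $G$.* For a nonempty cycle $\eta$ at $c$, let $\mathrm{Rec}(\eta)$ be the set of paths $\eta\sigma_1\eta\sigma_2\cdots$, where the $\sigma_j$ are possibly empty cycles at $c$.

**Definition 5.2.** The cycle $\eta$ is *deciding* if every state of $\mathcal B$ that accepts some path in $\mathrm{Rec}(\eta)$ also accepts $\eta^\omega$.

The algorithm is as follows.

1. Build $G$, and choose one *base* state in each bottom strongly connected component (BSCC) of the support chain.
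2. For each base $c$, compute the relation of a deciding cycle $\eta_c$, and from it the set $Y_c$ of states accepting $\eta_c^\omega$.
3. Report $\Pr(\mathcal B_i)>0$ iff, for some base $c$, the set $\{c\}\times Y_c$ is reachable in $G$ from $\{c_0\}\times I_i$.

Since $\Pr(\mathcal B_1)=1$ iff $\Pr(\mathcal B_0)=0$, this answers the qualitative question.

**Theorem 5.3.** For a complementary pair the algorithm is correct. Given $C$, it runs in polynomial time.

#### 5.2.2 Correctness Proof

We first bound descending chains of idempotents. Jecker [13] proves a quadratic bound. A cubic one suffices here and has a short proof.

**Lemma 5.4.** Let $e_1,\dots,e_\ell$ be idempotent relations on an $n$-element set, with $e_{j+1}=e_je_{j+1}e_j\ne e_j$ for all $j<\ell$. Then $\ell\le(n+1)(n^2+1)$.

*Proof.* Let $e$ be idempotent, and hence transitive. Call $x$ *$e$-looping* if $x\,e\,x$. On the looping points, $x\,e\,y\,e\,x$ defines an equivalence. Let $k(e)$ be its number of classes. Since $e=e^{n+1}$, the pigeonhole principle shows that $x\,e\,y$ implies $x\,e\,z\,e\,y$ for some $e$-looping $z$.

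Let $f=efe$ be idempotent, so that $ef=fe=f$, and let $x$ be $f$-looping. From $f=ef$ we get $x\,e\,z\,e\,y\,f\,x$ for some $y$ and some $e$-looping $z$. Then $z\,f\,x$. Also $x\,f\,z$, because $x\,f\,x\,e\,z$. The same two relations hold for every point in the $e$-class of $z$. Each $f$-class thus contains an entire $e$-class, and $k(f)\le k(e)$.

Suppose that $k(f)=k(e)$. Then every $e$-class lies in an $f$-class, so every $e$-looping point is $f$-looping. Now $x\,e\,y$ gives $x\,e\,z\,f\,z\,e\,y$ for some $z$, and so $x\,f\,y$. Hence $e\subseteq f$.

At each step of the chain, either $k$ decreases, or it stays the same and the relation gains a pair. The bound follows. ∎

**Lemma 5.5.** Given $G$ and a base $c$, the relation of a deciding cycle at $c$ can be computed in polynomial time.

*Proof.* Let $n=2|S|$ and $k=n^2\cdot n!$. The powers of a Boolean $n\times n$ matrix are periodic from exponent $n^2$ on, with a period dividing $n!$. Its $k$-th power is therefore idempotent, and repeated squaring computes it in polynomial time.

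We maintain a nonempty cycle $\eta$ at $c$ for which $e=R_\eta$ is idempotent, and we store only $e$. Initially $\eta$ is the $k$-th power of a shortest nonempty cycle of witness blocks at $c$.

To test $\eta$, add to $G$ an *$\eta$-edge* from $(c,p)$ to $(c,p')$ with flag $j$ whenever $(p,0)\,e\,(p',j)$. A state $p$ accepts a path in $\mathrm{Rec}(\eta)$ iff some infinite walk from $(c,p)$ starts with an $\eta$-edge and uses infinitely many $\eta$-edges and infinitely many final edges. It accepts $\eta^\omega$ iff some such walk uses only $\eta$-edges. Both conditions are checked by computing strongly connected components.

Suppose that a state $p$ satisfies the first condition but not the second. A lasso of polynomial length gives cycles $\sigma_1,\sigma_2$ at $c$ such that $p$ accepts $\eta\sigma_1(\eta\sigma_2)^\omega$. Each $\sigma_j$ is a product of polynomially many witness blocks and copies of $\eta$. Put $\tau_j=\eta\sigma_j\eta$ and compute $f_j=(R_{\tau_j})^k$. Then $f_j$ is idempotent and $f_j=ef_je$.

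We claim that $f_1\ne e$ or $f_2\ne e$. Otherwise $\eta$, $\eta\eta$, $\tau_1^k$ and $\tau_2^k$ all have relation $e$. By (S), the same states then accept each of
$$\eta\sigma_1(\eta\sigma_2)^\omega,\qquad \tau_1\tau_2^\omega,\qquad \tau_1\tau_1^\omega=\tau_1^\omega,\qquad \eta^\omega .$$
This contradicts the choice of $p$.

Choose $j$ with $f_j\neq e$, replace $\eta$ by $\tau_j^k$, and repeat. By Lemma 5.4 the test succeeds within $O(n^3)$ rounds. ∎

The next lemma is where the second monitor is essential.

**Lemma 5.6.** Let $\pi$ be a path from $c_0$ to a base $c$, and let $w\in\mathrm{Rec}(\eta_c)$. Then $\mathcal B_i$ accepts $\pi w$ iff it accepts $\pi\eta_c^\omega$.

*Proof.* If $\mathcal B_i$ accepts $\pi w$, then the state that its run reaches after $\pi$ accepts $w$, and hence $\eta_c^\omega$. If $\mathcal B_i$ does not accept $\pi w$, then $\mathcal B_{1-i}$ does. By the first case $\mathcal B_{1-i}$ accepts $\pi\eta_c^\omega$, so $\mathcal B_i$ does not. ∎

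*Proof of Theorem 5.3.* The running time follows from Lemma 5.5. The test in step 3 succeeds iff $\mathcal B_i$ accepts $\pi\eta_c^\omega$ for some path $\pi$ from $c_0$ to a base $c$.

A random path almost surely enters a BSCC and visits its base $c$ infinitely often. At each visit it continues with $\eta_c$ with the same positive probability. So almost every path has the form
$$\pi w,\qquad \pi\text{ ending in a base }c,\quad w\in\mathrm{Rec}(\eta_c).\tag{4}$$
If $\Pr(\mathcal B_i)>0$, then $\mathcal B_i$ accepts a path of this form, and the test succeeds by Lemma 5.6.

Conversely, suppose that $\mathcal B_i$ accepts $\pi\eta_c^\omega$. The prefix $\pi\eta_c$ has positive probability, and almost all paths extending it lie in $\pi\,\mathrm{Rec}(\eta_c)$. By Lemma 5.6, $\mathcal B_i$ accepts all of these. ∎

*Example.* Consider a one-state chain with two blocks, a successful trial $a$ and a rejected trial $b$. Let $\mathcal B_1$ guess a time after which only $a$ occurs. Let $\mathcal B_0$ check deterministically that $b$ occurs infinitely often. A power of $a$ is not deciding, because $\mathcal B_0$ accepts paths in which it recurs but rejects $a^\omega$. The search ends with a cycle $\eta$ that contains $b$. No state of $\mathcal B_1$ accepts $\eta^\omega$, so $\Pr(\mathcal B_1)=0$.

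### 5.3 Quantitative Model Checking

*Reduction to finite paths.* For each $c\in C$, fix an infinite path $w_c$ that follows a shortest path of witness blocks to a base and then repeats the deciding cycle of that base. Let $Y_c$ be the set of states accepting $w_c$. It is computable in polynomial time, and for a base it is the set defined before.

For a finite path $\pi$ from $c_0$ to $c$, let $K(\pi)$ be the index $i\in\{0,1\}$ of the monitor that accepts $\pi w_c$. Thus
$$K(\pi)=i\iff Z(\pi)\cap Y_c\cap S_i\neq\emptyset.\tag{5}$$

**Lemma 5.7.** Let $\pi_n$ consist of the first $n$ blocks of a random path. Then $\Pr(\mathcal B_1)=\lim_n\mathbb E[K(\pi_n)]$.

*Proof.* Consider a path $\pi w$ of the form (4). Let $n\ge|\pi\eta_c|$, and let $c'$ be the endpoint of $\pi_n$. The only base reachable from $c'$ is $c$, so $\pi_nw_{c'}\in\pi\,\mathrm{Rec}(\eta_c)$. By Lemma 5.6, the same monitor accepts $\pi_nw_{c'}$ and $\pi w$. So $K(\pi_n)$ converges almost surely to the indicator of acceptance by $\mathcal B_1$, and bounded convergence applies. ∎

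*Bounding the rank.* A *context* $\kappa$ of sort $s$ is a term of some sort in $C$ that contains one hole $\bullet$ of sort $s$. The *Hankel matrix* of $s$ has a row for each term $t$ of sort $s$, a column for each context $\kappa$ of sort $s$, and entries $K(\kappa[t])$.

Let $\kappa$ have result sort $c$. Define $U_i(\kappa)$ as the set of summaries which, placed at the hole, let the rules derive an element of $Y_c\cap S_i$ at the root. By (3) and (5),
$$K(\kappa[t])=i\iff Z(t)\cap U_i(\kappa)\ne\emptyset.\tag{6}$$
In particular, each Hankel matrix has finitely many distinct rows and columns. Let $r$ be the largest of their ranks over $\mathbb Q$.

**Lemma 5.8.** We have $r\le m^{1+\log_2m}$. If one of the two monitors is unambiguous, then $r\le m+1$.

*Proof.* We follow [1]. By (6), the entries equal to $i$ are the union of the at most $m$ *$i$-rectangles*
$$\{t:z\in Z(t)\}\times\{\kappa:z\in U_i(\kappa)\}.$$
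Let $\beta(k)$ be the largest rank of a submatrix that meets at most $k$ of the 0-rectangles. Clearly $\beta(0)\le1$.

Take such a submatrix and restrict all rectangles to it. A 1-rectangle and a 0-rectangle cannot share both a row and a column. Each 1-rectangle therefore shares rows with at most $\lfloor k/2\rfloor$ nonempty 0-rectangles, or shares columns with at most that many. Accordingly, the strip formed by its rows, or the strip formed by its columns, has rank at most $\beta(\lfloor k/2\rfloor)$. Deleting these strips leaves only zeros. Hence $\beta(k)\le m\,\beta(\lfloor k/2\rfloor)$, which proves the first claim.

If $\mathcal B_i$ is unambiguous, then the $i$-rectangles are disjoint, because an entry in two of them would give two accepting runs. The Hankel matrix, or the all-ones matrix minus it, is then a sum of at most $m$ matrices of rank at most one. ∎

*Computing a linear representation.* Suppose that each sort has a finite list of contexts. For a term $t$, let $v(t)$ be the column vector with a constant coordinate $v(t)_0=1$, and a coordinate $v(t)_\kappa=K(\kappa[t])$ for each listed context $\kappa$ of its sort.

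**Lemma 5.9.** Given $C$, one can compute such lists, and a rational matrix $M_o$ for each operation, in time polynomial in $|\mathcal A|$, $N$ and $r$. The list of every sort in $C$ contains the trivial context $\bullet$, and for all terms
$$v(o(t_1,\dots,t_k))=M_o\big(v(t_1)\otimes\dots\otimes v(t_k)\big).\tag{7}$$
Here the empty tensor product is 1.

*Proof.* We store a context through $U_0$ and $U_1$, and evaluate entries by (6). The rules give $U_i(\kappa[o(\bullet,t)])$ from $U_i(\kappa)$ and $Z(t)$, and likewise for $\kappa[o(t,\bullet)]$ and $\kappa[o(\bullet)]$. Start with only the trivial contexts, and repeat the following two steps.

1. For each sort $s$ and summary $z$, start with an empty set $T_{s,z}$ of terms. Look for a rule $z\leftarrow o(z_1,\dots,z_k)$, with result sort $s$ and argument sorts $s_j$, and for terms $t_j\in T_{s_j,z_j}$, such that $v(o(t_1,\dots,t_k))$ is outside the span of $v(T_{s,z})$. Add this term to $T_{s,z}$, and continue until there is none. Put $T_s=\bigcup_zT_{s,z}$.

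2. Consider the contexts $\kappa[o(\bullet)]$, $\kappa[o(\bullet,t)]$ and $\kappa[o(t,\bullet)]$, where $\kappa$ is listed and $t$ belongs to the set $T_{s'}$ of the appropriate sort. Look for one, say of sort $s$, whose column on the rows $T_s$ is not a linear combination of the constant column and the listed columns. If there is one, list it and return to step 1. Otherwise stop.

A newly listed column is independent of the earlier ones on $T_s$, and hence in the whole Hankel matrix. Each sort therefore receives at most $r$ additions. The vectors have dimension at most $r+2$, so $|T_{s,z}|\le r+2$. This gives the time bound.

Suppose that the procedure has stopped. Let $V_s$ be the matrix with rows $v(t)^\top$ for $t\in T_s$. Take a binary operation $o$ and a listed context $\kappa$ of its result sort. Let $A$ be the matrix of the values $K(\kappa[o(t_1,t_2)])$ on $T_{s_1}\times T_{s_2}$. By step 2, the columns of $A$ lie in the column space of $V_{s_1}$, and the columns of $A^\top$ lie in that of $V_{s_2}$. Hence $A=V_{s_1}DV_{s_2}^\top$ for a rational matrix $D$, which Gaussian elimination finds in polynomial time. We take $D$, flattened, as row $\kappa$ of $M_o$. Row 0 of $M_o$ multiplies the constant coordinates.

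Unary operations are treated in the same way, and for a constant we put $M_o=v(o)$. By construction, (7) holds whenever $t_j\in T_{s_j}$ for all $j$.

To extend it to all terms, define $\hat v$ recursively by
$$\hat v(o(t_1,\dots,t_k))=M_o\big(\hat v(t_1)\otimes\dots\otimes\hat v(t_k)\big).$$
Then $\hat v(t)_0=1$. We show by induction on a term $t$ of sort $s$ that
$$z\in Z(t)\ \Longrightarrow\ \hat v(t)\in\operatorname{span}v(T_{s,z}).\tag{8}$$
Let $t=o(t_1,\dots,t_k)$, and choose a rule that derives $z$ as in (3). By induction and multilinearity, $\hat v(t)$ is a linear combination of vectors $M_o(v(t'_1)\otimes\dots\otimes v(t'_k))$ with $t'_j\in T_{s_j,z_j}$. Each of these equals $v(o(t'_1,\dots,t'_k))$, which lies in the required span by step 1. This proves (8).

Finally, fix $t$ and a listed context $\kappa$, and let $i=K(\kappa[t])$. By (6) there is some $z\in Z(t)\cap U_i(\kappa)$. Every $t'\in T_{s,z}$ has the summary $z$, so by (6) it satisfies the linear equation $v(t')_\kappa=i\cdot v(t')_0$. By (8), $\hat v(t)$ satisfies the same equation. Thus $\hat v(t)_\kappa=i=v(t)_\kappa$. We conclude that $\hat v=v$, which is (7). ∎

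*Identifying the expected values.* For an excursion type $X$, define
$$h_X=\sum_t\mathrm{wt}(t)\,v(t),\qquad H_X=\sum_t\mathrm{wt}(t)\,v(t)v(t)^\top,$$
where $t$ ranges over the excursions of type $X$. The sums converge, because the vectors have entries in $\{0,1\}$ and the total weight is $[\![X]\!]\le1$. Column 0 of $H_X$ is $h_X$, and $(H_X)_{00}=[\![X]\!]$.

For a family $H'=(H'_X)$ of matrices of the same dimensions, put
$$\Phi(H')_X=\sum_{o:\,X_1\times\dots\times X_k\to X}\mathrm{wt}(o)\,M_o\,(H'_{X_1}\otimes\dots\otimes H'_{X_k})\,M_o^\top .$$
We write $A\succeq B$ if $A-B$ is positive semidefinite.

**Lemma 5.10.** The constraints
$$H'=\Phi(H'),\qquad H'_X\succeq0,\qquad (H'_X)_{00}=[\![X]\!]\quad\text{for all }X\tag{9}$$
are satisfied by $H$. In every solution, column 0 of $H'_X$ is $h_X$.

*Proof.* The first claim follows from (7) and the unique decomposition of excursions. For the same reason, $\Phi^n(0)$ is the part of the sum defining $H$ that comes from terms of height at most $n$. So $\Phi^n(0)\to H$.

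The map $\Phi$ is monotone on positive semidefinite families. Indeed, if $A'\succeq A\succeq0$ and $B'\succeq B\succeq0$, then
$$A'\otimes B'-A\otimes B=(A'-A)\otimes B'+A\otimes(B'-B)\succeq0,$$
and the map $A\mapsto M_oAM_o^\top$ preserves $\succeq$ whatever the signs in $M_o$.

A solution $H'$ of (9) therefore dominates every $\Phi^n(0)$, and hence $H$. The matrix $H'_X-H_X$ is positive semidefinite and its $(0,0)$ entry is zero. Its column 0 is therefore zero. ∎

*Taking the limit.* Let $x_n$ be the vector that has, for each $c\in C$, the component
$$x_{n,c}=\sum_\pi\mathrm{wt}(\pi)\,v(\pi),$$
summed over the paths of $n$ blocks from $c_0$ to $c$. Let $d$ be its total dimension. The vector $x_0$ is known explicitly. By (7) we have $x_{n+1}=Wx_n$, where
$$(Wx)_{c'}=\sum_{o:\,c\to c'}\mathrm{wt}(o)\,M_o\,x_c+\sum_{o:\,c\times X\to c'}\mathrm{wt}(o)\,M_o\,(x_c\otimes h_X).$$

Put $\lambda(x)=\sum_{c\in C}[\![c\uparrow]\!]\,(x_c)_\bullet$. By (1), $\lambda(x_n)=\mathbb E[K(\pi_n)]$, which tends to $\Pr(\mathcal B_1)$ by Lemma 5.7. Now consider real numbers $a_0,\dots,a_d$ such that
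$$\sum_{j=0}^da_j=1,\qquad W\bar x=\bar x\quad\text{for }\bar x=\sum_{j=0}^da_jx_j.\tag{10}$$

Such numbers exist. By (1), the entries of $x_{n,c}$ lie in $[0,1/[\![c\uparrow]\!]]$. The averages $\frac1n\sum_{j<n}x_j$ thus have a limit point, and it is fixed by $W$. The affine hulls of $x_0,\dots,x_j$ stop growing as soon as two consecutive ones agree, which happens by $j=d$. So the limit point lies in the affine hull of $x_0,\dots,x_d$.

Moreover, every solution of (10) satisfies
$$\lambda(\bar x)=\lambda(W^n\bar x)=\sum_ja_j\lambda(x_{n+j})$$
for all $n$. Letting $n\to\infty$ gives $\lambda(\bar x)=\Pr(\mathcal B_1)$.

*The ETR sentence.* Take the conjunction of:

- the formula of Lemma 3.2;
- the constraints (9), writing $H'_X=L_XL_X^\top$ with fresh variables to express semidefiniteness;
- the equations $x_{j+1}=Wx_j$ for $j<d$, with column 0 of $H'_X$ in place of $h_X$ in $W$;
- the constraints (10), with the same $W$, and the inequality $\lambda(\bar x)\ge\varrho$.

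By the preceding arguments, this conjunction is satisfiable iff $\Pr(\mathcal B_1)\ge\varrho$. Given $C$, it is constructed in time polynomial in $|\mathcal A|$, $|\varrho|$, $N$ and $r$.

### 5.4 Complexity

**Theorem 5.11.** Let $\mathcal A$ be a pOPA and $\varrho$ a rational number. Let $\mathcal B_0,\mathcal B_1$ be nondeterministic $\omega$OPBA, or monitors, of total size $N$ that are complementary on $\mathcal A$.

1. Whether $\Pr(\mathcal B_1)=1$, and whether $\Pr(\mathcal B_1)>0$, can be decided in polynomial time given the states of the support chain. Without them, both can be decided in polynomial space.
2. Whether $\Pr(\mathcal B_1)\ge\varrho$ can be decided in time $(|\mathcal A|+|\varrho|)^{O(1)}N^{O(\log N)}$ with an ETR oracle, and hence within a space bound of the same form. Both bounds are polynomial if one of the two automata is unambiguous.
3. Consider a logic that is closed under negation and whose formulas translate into monitors in exponential time. Model checking pOPA against it is in EXPTIME in the qualitative case and in EXPSPACE in the quantitative case.
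4. For full POTL and for $\mu$POTL, the qualitative problem is EXPTIME-complete and the quantitative problem is in EXPSPACE.

*Proof.* Polynomially many ETR queries of size polynomial in $|\mathcal A|$ determine $C$, and ETR is in PSPACE [7]. Item 1 then follows from Theorem 5.3. Item 2 follows from the sentence of Section 5.3 and from Lemma 5.8 with $m=N^3$.

For item 3, let $n$ be the input size. Translating $\varphi$ and $\neg\varphi$ gives a complementary pair with $N\le2^{p(n)}$ for a polynomial $p$. The set $C$ depends only on $\mathcal A$, so it is computed in space polynomial in $n$, and hence in exponential time. Item 1 now gives EXPTIME. Item 2 gives EXPSPACE, since $N^{O(\log N)}\le2^{O(p(n)^2)}$.

The upper bounds in item 4 follow from item 3 and Proposition 4.1. Qualitative model checking of pOPA against POTLf$\chi$ is EXPTIME-hard [18]. That fragment is part of POTL, and (2) embeds it in $\mu$POTL with linear growth. ∎

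**Remark 5.12.** The quantitative algorithm of items 3 and 4 runs in exponential time with an ETR oracle. Two recent preprints [16, 17] place ETR in the counting hierarchy CH. With their result, EXPSPACE improves to $\mathrm{EXP}^{\mathrm{CH}}$.

**Remark 5.13.** A finite Markov chain is a pOPA in which all labels are equal in precedence. There are no excursions, so $C$ is found by reachability and (10) is a rational linear system. Given nondeterministic Büchi automata for a property and its complement, the qualitative problem is then in P, and the exact probability is computable in quasi-polynomial time.

## 6 Conclusion

Singly exponential model checking of pOPA needs only a nondeterministic translation of a formula and of its negation. In particular, the existing construction for full POTL can be used unchanged.

Our quantitative bound for automata is quasi-polynomial in general, and we obtain PSPACE only when one of them is unambiguous. We leave open whether PSPACE suffices for all complementary pairs.

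## References

1. A. V. Aho, J. D. Ullman, M. Yannakakis. On notions of information transfer in VLSI circuits. STOC 1983.
2. R. Alur, P. Madhusudan. Visibly pushdown languages. STOC 2004.
3. C. Baier, S. Kiefer, J. Klein, D. Müller, J. Worrell. Markov chains and unambiguous automata. *J. Comput. Syst. Sci.* 136, 2023.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47(3), 2000.
5. L. Bozzelli. Alternating automata and a temporal fixpoint calculus for visibly pushdown languages. CONCUR 2007.
6. D. Bustan, S. Rubin, M. Y. Vardi. Verifying ω-regular properties of Markov chains. CAV 2004.
7. J. Canny. Some algebraic and geometric computations in PSPACE. STOC 1988.
8. M. Chiari, D. Mandrioli, M. Pradella. A first-order complete temporal logic for structured context-free languages. *Log. Methods Comput. Sci.* 18(3), 2022.
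9. M. Chiari, D. Mandrioli, F. Pontiggia, M. Pradella. A model checker for operator precedence languages. *ACM Trans. Program. Lang. Syst.* 45(3), 2023.
10. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
11. J. Esparza, A. Kučera, R. Mayr. Model checking probabilistic pushdown automata. LICS 2004.
12. K. Etessami, M. Yannakakis. Model checking of recursive probabilistic systems. *ACM Trans. Comput. Log.* 13(2), 2012.
13. I. Jecker. A Ramsey theorem for finite monoids. STACS 2021.
14. S. Kiefer, C. Widdershoven. Image-binary automata. DCFS 2021.
15. I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.* 16, 2015.
16. A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.
17. OpenAI. Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, 2026.
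18. F. Pontiggia, E. Bartocci, M. Chiari. Model checking probabilistic operator precedence automata. *ACM Trans. Comput. Log.* 27(4), 2026. arXiv:2404.03515.
19. H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19(3), 1990.
20. M. Y. Vardi. Reasoning about the past with two-way automata. ICALP 1998.
21. T. Winkler, C. Gehnen, J.-P. Katoen. Model checking temporal properties of recursive probabilistic programs. *Log. Methods Comput. Sci.* 19(4), 2023.

## A Appendix: Omitted Proofs

### A.1 Construction of Monitors from $\mu$POTL Formulas

We use two results from [20]. A formula of the $\mu$-calculus with converse translates into a two-way alternating parity automaton of linear size. On infinite binary trees, such an automaton translates in exponential time into an equivalent nondeterministic parity tree automaton with polynomially many priorities.

*Move words as trees.* Prefix the move word with a letter $(\mathit{shift},\#)$ for position 0, and arrange the letters in a tree.

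- A matched push has the next letter as its left child, and the letter after its pop as its right child.
- A pop has no children.
- Every other letter has the next letter as its right child.

The label of a node records its letter, whether it is a matched push, and which child it is. Missing subtrees are filled with blank nodes. The only infinite non-blank branch is the rightmost one, which we call the *spine*.

*Modalities as walks.* Let $L$ and $R$ denote the steps to the left and right child. We use the tests $\mathit{push}?$, $\mathit{shift}?$, $\mathit{pop}?$ and $\mathit{matched}?$. The test $\mathit{read}?$ holds at pushes and shifts, which we identify with the positions of $\#w$. The test $\mathit{other}?$ holds at shifts and unmatched pushes. Define
$$\begin{aligned}
\mathit{skip}&=\mathit{matched}?\,R,\\
\mathit{next}&=\mathit{matched}?\,L\ \cup\ \mathit{other}?\,R\ \cup\ \mathit{pop}?\,(R^{-1})^*L^{-1}R,\\
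\mathit{end}^d&=\mathit{read}?,\\
\mathit{end}^u&=\mathit{shift}?\ \cup\ (\mathit{pop}?\,\mathit{next})^+\,\mathit{read}?,\\
\mathit{exit}&=\mathit{read}?\,\mathit{next}\,\mathit{skip}^+\,\mathit{pop}? .
\end{aligned}$$

The relation $\mathit{next}$ is the successor in the move word. From position $i$, the walk $\mathit{next}\,\mathit{skip}^*$ reaches exactly the moves made while the top symbol is the one last written by $i$. With no skip, the next unread position is $i+1$. With at least one skip, it is a position $j$ with $\chi(i,j)$. In both cases the kind of move gives the precedence relation. The future modalities therefore follow these relations:
$$\begin{aligned}
\bigcirc^t&:\ \mathit{read}?\,\mathit{next}\,\mathit{end}^t, &
\chi_F^t&:\ \mathit{read}?\,\mathit{next}\,\mathit{skip}^+\,\mathit{end}^t,\\
\bigcirc_H^u&:\ \mathit{next}^{-1}\,\mathit{pop}?\,\mathit{next}\,\mathit{skip}\,\mathit{push}?, &
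\bigcirc_H^d&:\ \mathit{exit}\ \mathit{next}^{-1}\,\mathit{exit}^{-1}.
\end{aligned}$$
The past modalities follow their converses.

Each relation is a fixed regular expression, so each occurrence of a modality costs a two-way alternating automaton a constant number of states. By [20] we obtain in exponential time a nondeterministic parity tree automaton $\mathcal T$ that accepts the tree of $w$ iff $w$ satisfies the formula.

*From trees to monitors.* First compute the states of $\mathcal T$ that accept the blank tree. This is a parity game of exponential size with polynomially many priorities, so it takes exponential time.

The monitor guesses a run of $\mathcal T$ that assigns only such states to blank children. It keeps the state of the current node, which child that node is, and whether it lies on the spine. The initial letter $(\mathit{shift},\#)$ is absorbed into the initial states.

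At a push the monitor guesses whether the push is matched. If so, it stores the data of the right child on the stack, continues with the left child, and restores the data at the pop. It may guess "unmatched" only on the spine, and it then pushes a symbol that cannot be popped.

A run that is on the spine infinitely often has made all these guesses correctly. The monitor requires this, together with the parity condition along the spine. It guesses the dominant even priority and a time after which no more significant priority occurs on the spine. Both requirements then become one Büchi condition. The monitor has size polynomial in that of $\mathcal T$. ∎

### A.2 Termination Probabilities

*Proof of Lemma 3.2.* The types without excursions are found in polynomial time. Set their variables to zero and remove them, so that the least solution $y^*$ of $y=g(y)$ is positive. Recall that $y^*$ is also the least $y\ge0$ with $g(y)\le y$.

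For a strongly connected component $D$ of the dependency graph, let $J_D(y)$ be the corresponding diagonal block of the Jacobian of $g$. For $y>0$, it is irreducible or the $1\times1$ zero matrix. Our formula states that $y\ge0$, that $y=g(y)$, and that for each $D$ there is a vector $\xi>0$ with $J_D(y)\xi\le\xi$. For $y>0$, the last condition says that $J_D(y)$ has spectral radius at most 1, by the Perron–Frobenius theorem.

The vector $y^*$ satisfies the formula. Otherwise some $J_D(y^*)$ has a positive eigenvector $\xi$ with eigenvalue greater than 1. Extend $\xi$ by zeros. For small $\varepsilon>0$ we then have $0\le g(y^*-\varepsilon\xi)\le y^*-\varepsilon\xi$, on $D$ by Taylor expansion and elsewhere by monotonicity. This contradicts minimality.

Now let $y$ satisfy the formula, and suppose that $\Delta=y-y^*\ge0$ is nonzero. Choose $D$ with $\Delta_D\ne0$ such that $\Delta$ vanishes on all other variables on which $D$ depends, and fix those variables at their values. Since $g$ is quadratic,
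$$\Delta_D=J_D\Big(\frac{y+y^*}2\Big)\Delta_D .$$
This matrix is therefore nonzero and irreducible, and so $\Delta_D>0$. We also have
$$J_D(y)\Delta_D=\Delta_D+q(\Delta_D),$$
where $q$ is the quadratic part of $g_D$ in the variables of $D$.

Multiply this equation by a positive left Perron vector of $J_D(y)$. Since the spectral radius is at most 1, it equals 1 and $q(\Delta_D)=0$. As $\Delta_D>0$, it follows that $q=0$. Thus $g_D$ is the affine map $x\mapsto J_D(y)x+b$ for some $b\ge0$.

Multiplying $y^*_D=J_D(y)y^*_D+b$ by the same vector gives $b=0$. Replacing $y^*_D$ by zero then yields a smaller vector $y'\ge0$ with $g(y')\le y'$, a contradiction. Hence $y=y^*$. ∎
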